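# Sharp Trimming Thresholds for Simultaneous Confidence Bands with an Exogenous Integrated Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how close to the extremes of the data a simultaneous confidence band for $g$ can be drawn in the model $Y_t=g(X_t)+\sigma(X_t)e_t$. The regressor is an integrated linear process whose innovations have a smooth density and all moments. The errors are i.i.d., independent of the regressor, and have sufficiently many moments. The band uses an undersmoothed local linear estimator with polynomially small bandwidth $h$, and runs from the $k$th smallest to the $k$th largest regressor value. If $\sigma$ is known and the errors have a power tail of index $q$, the Gumbel limit holds if and only if $k\gg(h\log n)^{-2q/(q-4)}$. At this threshold the limit is a Gumbel law multiplied by an explicit factor arising from two Bessel processes. If $\sigma$ is estimated from the residuals of the local fit, the band has nominal asymptotic coverage if and only if $k\gg(h^{-1}\log n)^2$. With power tails, estimating the variance therefore lets the band reach further than knowing it.

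*Key words and phrases:* Bessel process, Gumbel convergence, local linear estimation, local time, order statistics, self-normalization, unit root.

## 1. Introduction

Consider the nonlinear cointegrating regression

$$Y_t=g(X_t)+\sigma(X_t)e_t,\qquad t=1,\dots,n,\tag{1.1}$$

where $(X_t)$ is a unit root process. Li, Liu, Wang and Wu (2017) proved that the maximum deviation of the local linear estimator over $[-B_n,B_n]$ is asymptotically Gumbel, and obtained a simultaneous confidence band (SCB) for $g$. They allow $B_n=\sqrt n/\log^{c}n$ and note that this is optimal up to logarithms.

That optimality concerns length. As Duffy (2017) stressed, an interval of length $o(\sqrt n)$ around the origin contains a vanishing fraction of the observations. In practice one draws the band where the data lie, and the simulations of Li et al. use the interval between the first and last sample deciles. This raises the question studied here: *how many extreme observations must be left outside the band?*

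Existing results do not reach the edges of the sample. Chan and Wang (2014) give uniform rates on deterministic intervals. Duffy (2016, 2017) gives a uniform local time limit, and uniform rates on random domains containing any fixed fraction of the data below one. He allows more general regressors and errors than we do, but does not obtain a limit law for the maximum deviation. For independent data, Giné, Koltchinskii and Zinn (2004) study the effect of sparse regions on kernel density estimators, and Mikosch and Yslas (2020) study the Gumbel and Fréchet regimes for maxima of sums. In (1.1) the design density is itself random, and its randomness near the edges survives in the limit.

For a kernel $K$ and a bandwidth $h$, put

$$u_t=\frac{X_t-x}{h},\quad K_t=K(u_t),\quad V_{nj}=\sum_{t=1}^nK_tu_t^j,\quad S_n^2=\sum_{t=1}^nK_t^2 .$$

The local linear estimator $\widehat g_n(x)$ is the value of $\alpha_0$ that minimizes $\sum_tK_t(Y_t-\alpha_0-\alpha_1u_t)^2$ over $(\alpha_0,\alpha_1)$. With the normalization of Li et al., let

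$$T(x)=V_n(x)\frac{\widehat g_n(x)-g(x)}{\sigma(x)},\qquad V_n(x)=\frac{V_{n0}-V_{n1}^2/V_{n2}}{S_n}.$$

Writing $X_{(1)}<\dots<X_{(n)}$ for the ordered regressors, we study

$$\Delta_{n,k}=\sup_{x\in I_k}|T(x)|,\qquad I_k=[X_{(k)},X_{(n+1-k)}].\tag{1.2}$$

All observations are used in estimation. Only the domain of the band is trimmed.

Under the conditions of Section 2, we find two thresholds for $k$, both of smaller polynomial order than $n$. With known variance and power tails, the band fails when one large error meets a thinly populated window. With locally estimated variance, it fails when all errors in a window nearly coincide. The main tool is a comparison of window counts with Brownian local time whose *relative* error stays small until a window holds only of order $\log n$ points.

Section 2 gives the limit law of $\Delta_{n,k}$. Section 3 treats bands with estimated variance, and Section 4 gives examples. Section 5 derives the theorems from four propositions, which are proved in the Appendix. Section 6 concludes.

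## 2. Main results

We use the following conditions.

**(C1)** [Regressor process] $X_t=\sum_{j=1}^t\sum_{i\ge0}\phi_i\eta_{j-i}$, where $\sum_i i|\phi_i|<\infty$ and $\phi=\sum_i\phi_i\ne0$. The $\eta_j$ are i.i.d. with mean zero, variance one and finite moments of all orders. Their characteristic function satisfies $\int(1+|v|)|\varphi(v)|\,dv<\infty$.

**(C2)** [Regression and variance functions] The functions $g'$ and $\log\sigma$ are Lipschitz on $\mathbb R$, and $\inf\sigma>0$.

**(C3)** [Bandwidth and trimming] $h=n^{-a+o(1)}$ with $1/10\le a<1/2$, and $nh^{10}\log^2n\to0$. The integers $k=k_n\ge1$ satisfy $\limsup k/n<1/2$.

**(C4)** [Errors] The $e_t$ are i.i.d., independent of $(\eta_j)$, with mean zero and variance one. Moreover, $\mathsf P(|e_1|>y)=O(y^{-q})$ for some $q>4/(1-2a)$.

**(C5)** [Kernel] $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$ and is maximal at $0$.

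**Remark 1.** Conditions (C1), (C2) and (C5) are stronger than their counterparts in Li et al. (2017), who need only $2+\delta$ moments of $\eta_1$. For the bandwidths in (C3), their moment condition on the errors implies the tail bound in (C4).

Let $\lambda_2=\int K^2$, $\kappa_2=\int(K')^2/(2\lambda_2)$ and $G(z)=\exp(-2e^{-z})$. We use the classical critical value, computed from the observed length $|I_k|$:

$$c_n(z)=(2\log\bar h^{-1})^{1/2}+(2\log\bar h^{-1})^{-1/2}\Big(z+\log\frac{\kappa_2^{1/2}}{\sqrt2\,\pi}\Big),\qquad \bar h=\frac h{|I_k|}.$$

Let $R$ be a three-dimensional Bessel process started at zero. Define

$$k_n^*=(h\log n)^{-2q/(q-4)},\qquad H=\int_1^\infty R_s^{-q/2}\,ds,\qquad \Psi_q(\theta)=\mathsf Ee^{-\theta H},$$

with $\Psi_q(\infty)=0$. The bound on $q$ in (C4) gives $k_n^*\le n^{1-c}$ for some $c>0$ and all large $n$.

**Theorem 1.** *Assume (C1)–(C5), and let $z\in\mathbb R$.*

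*(i) If $k/k_n^*\to\infty$, then $\mathsf P\{\Delta_{n,k}\le c_n(z)\}\to G(z)$.*

*(ii) If $\mathsf P(|e_1|>y)\sim c_0y^{-q}$ with $c_0>0$, and $k/k_n^*\to\beta\in[0,\infty)$, then*

$$\mathsf P\{\Delta_{n,k}\le c_n(z)\}\to G(z)\,\Psi_q(\theta)^2,\qquad \theta=c_0\,\beta^{1-q/4}\Big\{\frac{|\phi|K(0)^2}{2(1+2a)\lambda_2}\Big\}^{q/2}.\tag{2.1}$$

*In particular, for such errors the Gumbel limit holds if and only if $k/k_n^*\to\infty$.*

**Remark 2.** Each edge of the sample contributes one factor $\Psi_q(\theta)$, and this factor is explicit. Given $R_1=r$, Lamperti's representation (Revuz and Yor, 1999, Chapter XI) gives

$$H=r^{-1/\nu}\int_0^\infty e^{-(W_s+s/2)/\nu}\,ds,\qquad \nu=\frac2{q-4},$$

for a Brownian motion $W$. Let $\Gamma_\nu$ denote a gamma variable with shape $\nu$ and unit scale. By Dufresne (1990), $\int_0^\infty e^{bW_s-cs}ds$ has the law of $2/(b^2\Gamma_{2c/b^2})$ for $c>0$. Hence

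$$H\overset d=\frac{2\nu^2}{\chi^{1/\nu}\,\Gamma_\nu},\tag{2.2}$$

where $\chi^2$ is chi-squared with three degrees of freedom and independent of $\Gamma_\nu$.

## 3. Construction of SCBs

We consider two estimators of the variance function:

$$\widetilde\sigma_n^2(x)=\min_{\alpha_0,\alpha_1}\frac{\sum_tK_t(Y_t-\alpha_0-\alpha_1u_t)^2}{V_{n0}},\qquad \widehat\sigma_n^2(x)=\frac{\sum_tK_t\{Y_t-\widehat g_n(X_t)\}^2}{V_{n0}}.$$

The first uses the residuals of the local fit. The second is the estimator of Li et al. (2017), with their second bandwidth equal to $h$.

Define $\widetilde T,\widetilde\Delta_{n,k}$ and $\widehat T,\widehat\Delta_{n,k}$ by substituting these estimators for $\sigma$. A nonzero number divided by a zero variance estimate is infinite. Wherever one of our statistics is otherwise undefined, we set it to zero. Let $\bar\Phi$ be the standard normal tail function.

**Theorem 2.** *Assume (C1)–(C5), and let $z\in\mathbb R$.*

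*(i) There are constants $0<\mu_0\le\mu_1<\infty$, not depending on $(k_n)$ or $z$, with the following property. If $2h\sqrt k/(|\phi|\log n)\to\omega\in[0,\infty]$, then every limit point of $\mathsf P\{\widetilde\Delta_{n,k}\le c_n(z)\}$ lies in*

$$\Big[\,G(z)\{2\bar\Phi(\mu_1/\omega)\}^2,\ \ G(z)\{2\bar\Phi(\mu_0/\omega)\}^2\,\Big].\tag{3.1}$$

*(ii) The upper bound in (i) also holds for $\widehat\Delta_{n,k}$. So does the lower bound, provided $\mathsf Ee^{c|e_1|}<\infty$ for some $c>0$.*

*(iii) If $k/k_n^*\to\infty$, then $\mathsf P\{\widehat\Delta_{n,k}\le c_n(z)\}\to G(z)$.*

For $0<\alpha<1$, let $G(z_\alpha)=1-\alpha$, and consider the band

$$\widehat g_n(x)\pm c_n(z_\alpha)\,\widetilde\sigma_n(x)/V_n(x),\tag{3.2}$$

taken to be the whole line where it is undefined.

**Corollary 1.** *Assume (C1)–(C5).*

*(i) The coverage of (3.2) over $I_k$ tends to $1-\alpha$ if and only if $kh^2/\log^2n\to\infty$. It tends to zero if and only if $kh^2/\log^2n\to0$.*

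*(ii) Take $k=1$, and draw (3.2) only on $\{x\in I_1:V_{n0}(x)\ge r_n\}$, where $r_n\le n^{o(1)}$. The coverage tends to $1-\alpha$ if $r_n/\log n\to\infty$, and to zero if $r_n/\log n\to0$.*

*If $e_1$ has an exponential moment, both statements also hold with $\widehat\sigma_n$.*

**Remark 3.** The rule in (ii) requires no knowledge of $\phi$ or $q$. Its second half shows that the failure is not an artifact of empty windows: it already occurs in windows with of order $\log n$ observations.

## 4. Examples

**Example 1.** Under (C1)–(C5), the choice $k=\lceil n/10\rceil$ gives the Gumbel limit for all three statistics. This is the domain used in the simulations of Li et al. (2017). Over the whole observed range, $k=1$, both bands with estimated variance have limiting coverage zero, even with Gaussian errors.

**Example 2.** Under the same conditions, let $h=n^{-1/9}$ and let $e_1$ be a standardized Student variable with eight degrees of freedom. Then $k_n^*=n^{4/9}/\log^4n$, and (2.2) gives $\Psi_8(\theta)=\mathsf E\exp(-\sqrt{2\theta}/\chi)$. The threshold in Corollary 1 is $n^{2/9}\log^2n$. For $k=\lceil n^{1/3}\rceil$, the band built with the true $\sigma$ thus has limiting coverage zero, whereas (3.2) has limiting coverage $1-\alpha$.

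## 5. Proofs of the main results

Write $L=\log n$ and $\iota=1/200$. The abbreviation w.h.p. means "with probability tending to one". Positive constants $c,C$ may change between lines and do not depend on the parameters $\varepsilon,\mu$ below. By shifting the index and changing signs, we may assume $\phi_0\ne0$ and $\phi>0$.

We use the KMT theorem (Komlós, Major and Tusnády, 1976; Major, 1976). It states that partial sums of standardized i.i.d. variables with a moment of order $r>2$ can be coupled with a Brownian motion with error $o(n^{1/r})$ almost surely.

Put $\psi_i=\phi_0+\dots+\phi_i$. Then $\sum_i|\phi-\psi_i|<\infty$ and

$$X_t=\phi\sum_{j=1}^t\eta_j+\sum_{i\ge0}(\phi-\psi_i)(\eta_{-i}-\eta_{t-i}).\tag{5.1}$$

The last sum has bounded moments of every order. Hence there is a Brownian motion $W$ such that, w.h.p.,

$$\max_{t\le n}\ \sup_{t-1\le s\le t}|X_t-\phi W_s|\le n^{\iota}.\tag{5.2}$$

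We construct it so that $\mathcal X=\sigma(\eta,W)$ is independent of $(e_t)$. Let $\ell$ be the continuous occupation density of $\phi W$ on $[0,n]$, and put

$$m(x)=h\ell(x),\qquad N(I)=\#\{t\le n:X_t\in I\}.$$

The first two propositions describe the design.

**Proposition 1.** *The following statements hold w.h.p.*

*(i) For all $x,y$, we have $|\sqrt{\ell(x)}-\sqrt{\ell(y)}|\le C\sqrt{(1+|x-y|)L}$.*

*(ii) For all $x$ and all intervals $I\subset[x-4h,x+4h]$,*

$$\big|\sqrt{N(I)}-\sqrt{|I|\ell(x)}\big|\le C\big\{\sqrt L+n^{-\iota}\sqrt{m(x)}\big\}.$$

*(iii) Fix $\mu>0$. If $m(x)=\mu L$, then $[x-1,x+1]$ contains at least $1/(9h)$ disjoint intervals of length $4h$ all of whose subintervals $I$ satisfy $N(I)=|I|\ell(x)+o(L)$, uniformly.*

Let $I_k^+$ and $I_k^-$ be $I_k$ lengthened and shortened by one at each end. Fix $p\in(4/(1-2a),q)$ and $\gamma>0$ with $1/2-a-\gamma>2/p$. Define the interior $\mathcal A$ by

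$$\ell_0=n^{1/2-\gamma},\qquad \mathcal A=\{x\in I_k:\ell(x)\ge\ell_0\}.$$

**Proposition 2.** *(i) The set $\{0<\ell\le2\ell_0\}$ has Lebesgue measure $O_P(\ell_0)$. Also $\log(|I_k|/\sqrt n)=O_P(1)$, and $\mathcal A$ contains an interval of length $(1-o_P(1))|I_k|$. If $k/n\to0$, then $|I_k|/|I_1|\to1$ in probability. If $\liminf k/n>0$, then $\mathcal A=I_k$ w.h.p.*

*(ii) Suppose $h^{-2}\le k=o(n)$. There are $\mathcal X$-measurable variables $M_n,H_n$ such that*

$$\min_I\ell=\frac{2\sqrt k}{\phi}\{M_n+o_P(1)\},\qquad I=I_k^-,\ I_k,\ I_k^+,$$

$$\sum_{t:X_t\in I}\ell(X_t)^{-q/2}=\Big(\frac\phi2\Big)^{q/2}k^{1-q/4}\{H_n+o_P(1)\},\qquad I=I_k,\ I_k^+.$$

*Here $\mathsf P(M_n>y)\to\{2\bar\Phi(y)\}^2$ for $y\ge0$, and $H_n$ converges in law to the sum of two independent copies of $H$.*

We work from now on within the $\mathcal X$-measurable event of Proposition 1. Suppose that $m=m(x)$ exceeds a large constant multiple of $L$, and let $\delta=(L/m)^{1/2}+n^{-\iota}$. Part (i) gives $m(y)=m\{1+O(\delta)\}$ for $|y-x|\le4h$. Part (ii) and integration by parts give $\sum_tf(u_t)=m\{\int f+O(\delta)\}$ for each fixed $f$ of bounded variation supported in $[-4,4]$.

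Since local linear weights reproduce linear functions,

$$T(x)=\sum_tb_t(x)e_t+O(h^2\sqrt m),\qquad b_t(x)=\frac{K_t}{S_n}\Big(1-u_t\frac{V_{n1}}{V_{n2}}\Big)\frac{\sigma(X_t)}{\sigma(x)}.\tag{5.3}$$

The remainder is uniformly $o_P(L^{-1/2})$, by (C3) and $\sup\ell=O_P(\sqrt n)$. The derivatives of $V_{nj}$ and $S_n^2$ are $O(m/h)$. Thus the $b_t$ are locally Lipschitz, and

$$b_t=\frac{K_t\{1+O(\delta)\}}{\sqrt{\lambda_2m}},\qquad \sum_tb_t^2=1+O(\delta),\qquad |b_t'|\le\frac{C\,1\{|u_t|\le1\}}{h\sqrt m}\ \text{ a.e.}\tag{5.4}$$

For the variance estimators, put

$$s(x)^2=V_{n0}^{-1}\sum_tK_te_t^2,\qquad \varpi(x)=m^{-1}\max_{j=0,1}\Big|\sum_tK_tu_t^je_t\Big|,\qquad D(x)=\frac{|\widehat g_n(x)-g(x)|}{\sigma(x)}.$$

Within the window, $Y_t/\sigma(x)$ is a linear function of $u_t$ plus $e_t+O(h|e_t|+h^2)$. In the inner product with weights $K_t/V_{n0}$, the Gram matrix of $(1,u_t)$ has a bounded inverse. Projection and the triangle inequality therefore give

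$$D+\Big|\frac{\widetilde\sigma_n}{\sigma}-s\Big|\le C(\varpi+hs+h^2),\qquad \Big|\frac{\widehat\sigma_n}{\sigma}-s\Big|\le C\Big\{hs+\sup_{|y-x|\le h}D(y)\Big\}.\tag{5.5}$$

We also have $D\le C|T|/\sqrt m$.

**Proposition 3.** *We have $\mathsf P\{\sup_{\mathcal A}|T|\le c_n(z)\mid\mathcal X\}\to G(z)$ in probability, and likewise for $\widetilde T$ and $\widehat T$. Moreover, w.h.p. $D\le n^{-c}$ on $\{\ell\ge\ell_0/2\}$.*

Outside the interior we compare the statistics with the two levels

$$v_0=\sqrt{(1+2a-\gamma)L},\qquad v_1=\sqrt{(1+2a)L}.$$

By Proposition 2, $c_n(z)/v_1\to1$ in probability. Call $[jh,(j+1)h]$ a *$\mu$-edge cell* if it meets $\{m\ge\mu L,\ \ell\le\ell_0\}$. For such a cell, let $\bar m$ be the maximum of $m$ on it, and define its set of large errors by

$$\mathcal B=\{t:\ X_t\text{ is within }h\text{ of the cell},\ |e_t|>\tau\},\qquad \tau=\varepsilon\sqrt{\bar m/L}.$$

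**Proposition 4.** *For each sufficiently small $\varepsilon>0$ and all $\mu\ge\mu(\varepsilon)$, the following hold w.h.p., simultaneously for all $\mu$-edge cells and all points $x$ in them.*

*(i) $|\sum_{t\notin\mathcal B}f_t(x)e_t|\le v_0$ for each of the weights $f_t=b_t$, $K_t/S_n$ and $K_tu_t/S_n$.*

*(ii) $s(x)\ge1-\varepsilon$.*

*(iii) $\#\mathcal B\le\varepsilon L$. For fixed $\varrho>0$, also $\#\mathcal B\le3/\varrho$ whenever $\bar m\ge n^\varrho$.*

*(iv) If $e_1$ has an exponential moment, then $\sum_{t\in\mathcal B}|e_t|\le CL$.*

Two reductions apply to both theorems. First, by passing to subsequences, we may suppose that $k/n$ converges. If the limit is positive, Propositions 2(i) and 3 give all the assertions. So we assume $k=o(n)$.

Second, if $k\le k'=o(n)$, then $I_{k'}\subset I_k$. Moreover, w.h.p. the critical value for $(k,z)$ is below that for $(k',z+1)$, because $|I_{k'}|/|I_k|\to1$. The cases $\beta=0$ and $\omega=0$ therefore follow by letting positive values of these parameters tend to zero. In all remaining cases $k\ge h^{-2}$ eventually, so Proposition 2(ii) applies.

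**Proof of Theorem 1.** Put $\theta=0$ in case (i). Since $h\sqrt{k_n^*}$ grows polynomially, there is $\varrho>0$ with $\min_{I_k^+}m\ge n^\varrho$ w.h.p. For $X_t\in I_k^+$ define

$$\zeta_t=\frac{K(0)|e_t|}{v_1\sqrt{\lambda_2m(X_t)}}.$$

The tail assumption and Proposition 2(ii) give, for fixed $y>0$ and $I=I_k$ or $I_k^+$,

$$\sum_{t:X_t\in I}\mathsf P(\zeta_t>y\mid\mathcal X)=\theta y^{-q}H_n+o_P(1).\tag{5.6}$$

The summands tend to zero uniformly. Those with $\ell(X_t)\ge\ell_0/2$ contribute $O\{n(h\ell_0)^{-q/2}\}=o(1)$ in total. Let $\zeta(I)$ be the maximum of $\zeta_t$ over the indices with $X_t\in I$ and $\ell(X_t)<\ell_0/2$. Conditional independence gives

$$\mathsf P\{\zeta(I)\le y\mid\mathcal X\}=\exp(-\theta y^{-q}H_n)+o_P(1).\tag{5.7}$$

Fix $y_0>0$ so small that $6y_0v_1/\varrho<(v_1-v_0)/2$. Call $t$ *influential* if $X_t\in I_k^+$ and $\zeta_t>y_0$. Suppose that $x$ is within $h$ of $I_k$, that $\ell(x)\le\ell_0$, and that the window at $x$ contains no influential observation. Then (5.3), (5.4) and Proposition 4(i), (iii) give

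$$|T(x)|\le v_0+(3/\varrho)\,2y_0v_1+o(1)\le(v_0+v_1)/2.\tag{5.8}$$

For the other windows, consider

$$\Omega_t=\sup_{|x-X_t|\le h}\Big|\sum_{i\ne t}b_i(x)e_i\Big|.$$

Bound this supremum by the value at $X_t$ plus the integral of the absolute derivative. By (5.4), $\mathsf E(\Omega_t\mid\mathcal X)\le C$. Given $\mathcal X$, the variable $\Omega_t$ is independent of $e_t$. By (5.6), the conditional expected number of influential $t$ with $\Omega_t>L^{1/4}$ is therefore $O_P(L^{-1/4})$. Thus, w.h.p., for all influential $t$ and all $|x-X_t|\le h$,

$$\frac{|T(x)|}{v_1}=\{1+o(1)\}\frac{K_t}{K(0)}\zeta_t+o(1).\tag{5.9}$$

Let $E=\{\sup_{\mathcal A}|T|\le c_n(z)\}$. For each $\varepsilon\in(0,1)$, (5.8) and (5.9) show that, outside an event of vanishing probability,

$$E\cap\{\zeta(I_k^+)\le1-\varepsilon\}\ \subset\ \{\Delta_{n,k}\le c_n(z)\}\ \subset\ E\cap\{\zeta(I_k)\le1+\varepsilon\}.$$

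For the second inclusion, take $x=X_t$ in (5.9).

The event $E$ involves only errors with $\ell(X_t)\ge\ell_0/2$. It is thus conditionally independent of $\zeta(I_k)$ and $\zeta(I_k^+)$. By (5.7) and Propositions 2 and 3, the probabilities of the two outer events converge to $G(z)\Psi_q\{\theta(1\mp\varepsilon)^{-q}\}^2$. Letting $\varepsilon\downarrow0$ proves (i) and (2.1). The last assertion follows along subsequences, since $\Psi_q(\theta)<1$ for $\theta>0$. □

**Proof of Theorem 2.** *Lower bound.* In a $\mu$-edge cell, the weights of Proposition 4 satisfy $|f_t|\le CK_t/\sqrt m$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{t\in\mathcal B}f_te_t\Big|\le C\sqrt{\#\mathcal B}\;s(x)\le C\sqrt{\varepsilon L}\;s(x).$$

It follows that $|T|\le v_0+C\sqrt{\varepsilon L}\,s$ and $\varpi\le C\mu^{-1/2}s$. For large $\mu$, (5.5) gives $\widetilde\sigma_n/\sigma\ge(1-\varepsilon)s$. Choosing first $\varepsilon$ small and then $\mu$ large, we obtain

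$$|\widetilde T|\le(1-\varepsilon)^{-2}v_0+C\sqrt{\varepsilon L}\le(v_0+v_1)/2.\tag{5.10}$$

If $e_1$ has an exponential moment, Proposition 4(i), (iv) gives $|T|\le v_0+C\sqrt{L/\mu}$ on the $\mu$-edge cells. Together with Proposition 3, this shows that $D\le C\mu^{-1/2}$ wherever $m\ge\mu L$. By (5.5), $\widehat\sigma_n/\sigma\ge1-2\varepsilon$ on $\{m\ge2\mu L,\ \ell\le\ell_0\}$ when $\mu$ is large. So $|\widehat T|\le(v_0+v_1)/2$ on that set as well.

Put $\mu_1=2\mu$. On the event $\{\min_{I_k}m\ge\mu_1L\}$, w.h.p. the critical value is not exceeded on $I_k\setminus\mathcal A$. This event is $\mathcal X$-measurable, and its probability tends to $\{2\bar\Phi(\mu_1/\omega)\}^2$. Proposition 3 now gives the lower bounds in (i) and (ii).

*Upper bound.* Let $\mu_0>0$ be small, and suppose that $\min_{I_k^-}m<\mu_0L$. Since $I_k^-$ meets $\mathcal A$ w.h.p., continuity gives a point of $I_k^-$ at which $m=\mu_0L$. Proposition 1(iii) then supplies at least $1/(9h)$ disjoint intervals in $I_k$. They can be chosen $\mathcal X$-measurably, and each contains at most $5\mu_0L$ observations.

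Fix a compact interval $F$ with $0\notin F$ and $\mathsf P(e_1\in F)>0$. By the pigeonhole principle, there is $w\in F$ with $\mathsf P(|e_1-w|\le\mu_0)\ge c\mu_0$. For each of our intervals, the conditional probability that all its errors lie within $\mu_0$ of $w$ is at least

$$(c\mu_0)^{5\mu_0L}\ge n^{-a/2},$$

provided $\mu_0$ is small. These events are conditionally independent, and there are $n^{a+o(1)}$ of them. So w.h.p. one occurs. Let $x$ be the center of its interval.

For $|y-x|\le h$, Proposition 1(iii) gives $V_{nj}(y)=\mu_0L\{\int u^jK(u)\,du+o(1)\}$, and similarly for $S_n^2(y)$. Thus $V_n(x)\ge c\sqrt{\mu_0L}$, and the local linear weights at $y$ have bounded absolute sum. Because these weights reproduce linear functions,

$$\widehat g_n(y)-g(y)=\sigma(x)\{w+O(\mu_0)\}.$$

The same expansion holds for $Y_t-g(X_t)$ throughout the interval. Hence both $\widetilde\sigma_n(x)$ and $\widehat\sigma_n(x)$ are at most $C\mu_0\sigma(x)$. For small $\mu_0$,

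$$\min\{|\widetilde T(x)|,|\widehat T(x)|\}\ge c\sqrt{L/\mu_0}>2\sqrt L>c_n(z).\tag{5.11}$$

Coverage therefore requires $\min_{I_k^-}m\ge\mu_0L$ as well as coverage on $\mathcal A$, up to an event of vanishing probability. Propositions 2(ii) and 3 give the upper bounds.

*Part (iii).* By (5.6) with $\theta=0$, w.h.p. no observation is influential. Then (5.8) and Proposition 3 give $D=o_P(1)$ uniformly within distance $h$ of $I_k$. By (5.5) and Proposition 4(ii), $\widehat\sigma_n/\sigma\ge1-2\varepsilon$ on $I_k\setminus\mathcal A$ w.h.p., for every small $\varepsilon$. So (5.8) rules out exceedances there, and Proposition 3 completes the proof. □

**Proof of Corollary 1.** Part (i) follows from (3.1) along subsequences.

For (ii), Proposition 1(ii) gives $V_{n0}\le C(m+L)$ everywhere. If $r_n/L\to\infty$, the domain therefore lies in $\{m\ge\mu_1L\}$. It also contains $\mathcal A$, so the proof of the lower bound applies. If $r_n/L\to0$, note that $\min_{I_1^-}m<\mu_0L$ w.h.p., by Proposition 2(ii) with $k=\lceil h^{-2}\rceil$. The point in (5.11) has $V_{n0}\sim\mu_0L$, so it belongs to the domain. □

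## 6. Conclusion

Under (C1)–(C5), a Gumbel band can cover all but a polynomially small fraction of the observed regressor values. We have found the exact order of the trimming needed in three cases: known variance with power tails, the local residual variance estimator, and the estimator of Li et al. (2017) with equal bandwidths and an exponential moment.

We have not closed the gap between $\mu_0$ and $\mu_1$ in (3.1). For $\widehat\sigma_n$ with power tails, Theorem 2 gives a necessary condition and a sufficient condition, but they do not match.

## Appendix. Proofs of Propositions 1–4

**Lemma A.1.** *Let $Z_1,\dots,Z_n$ be adapted, with values in a fixed interval $[0,C_0]$. Put $Z=\sum_tZ_t$ and $\bar Z=\sum_t\mathsf E(Z_t\mid\mathcal F_{t-1})$. For $w\ge1$,*

$$\mathsf P\big(|\sqrt Z-\sqrt{\bar Z}|>C\sqrt w\big)\le2ne^{-w}.$$

**Proof.** By scaling, take $C_0=1$. The predictable variance of $Z-\bar Z$ is at most $\bar Z$. For $i=1,\dots,n$, Freedman's (1975) inequality gives

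$$\mathsf P\big(|Z-\bar Z|>\sqrt{2iw}+2w,\ \bar Z\le i\big)\le2e^{-w}.$$

Outside these events, $|Z-\bar Z|\le\sqrt{2\bar Zw}+4w$. If $\bar Z\ge w$, divide by $\sqrt Z+\sqrt{\bar Z}$. Otherwise both $Z$ and $\bar Z$ are at most $7w$. □

**Proof of Proposition 1.** (i) Write $B=\phi W$. For $x<y$, Tanaka's formula gives

$$\frac{\phi^2}2|\ell(x)-\ell(y)|\le\Big|\int_0^n1\{x<B_s\le y\}\,dB_s\Big|+(y-x).$$

The stochastic integral has bracket $\phi^2\int_x^y\ell$. Apply the exponential martingale inequality on each event $\{\int_x^y\ell\le i\}$, $i\le n$, for all pairs in a grid of mesh $n^{-2}$ in $[-n,n]$. W.h.p., for all these pairs,

$$|\ell(x)-\ell(y)|\le C\Big\{L^{1/2}\Big(1+\int_x^y\ell\Big)^{1/2}+(y-x)\Big\}.$$

By scaling, $\sup\ell=O_P(\sqrt n)$ and the $1/3$-Hölder constant of $\ell$ is $O_P(n^{1/3})$. Its support lies in $[-n,n]$ w.h.p. So the bound extends to all $x<y$.

Let $\ell^*$ and $\ell_*$ be the maximum and minimum of $\ell$ on $[x,y]$, and put $d=1+y-x$. We obtain $\ell^*-\ell_*\le C(\sqrt{Ld\,\ell^*}+d)$. Treating the cases $\ell^*\le Ld$ and $\ell^*>Ld$ separately gives $\sqrt{\ell^*}-\sqrt{\ell_*}\le C\sqrt{Ld}$.

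(ii) We condition successively further into the past, an idea also behind the martingale decomposition of Duffy (2016). Let $\mathcal F_t=\sigma(\eta_i:i\le t)$. For $j\le t$, write

$$X_t=\xi_{t,j}+\sum_{i=0}^{j-1}\psi_i\eta_{t-i},$$

where $\xi_{t,j}$ is $\mathcal F_{t-j}$-measurable. Let $p_j$ be the density of the last sum. We have $\psi_0\ne0$, $\psi_i\to\phi$ and $|\varphi(v)|\le e^{-c\min(v^2,1)}$. Fourier inversion and (C1) therefore give

$$\|p_j\|_\infty\le C,\qquad\|p_j'\|_\infty\le C/j.$$

Take $J=\lceil n^{8\iota}\rceil$, and set

$$\rho(y)=\sum_{t=1}^np_1(y-\xi_{t,1}),\qquad \rho_j(y)=\sum_{t=J}^np_j(y-\xi_{t,j}),\quad j\le J.$$

For $j<J$, we have $\mathsf E\{p_j(y-\xi_{t,j})\mid\mathcal F_{t-j-1}\}=p_{j+1}(y-\xi_{t,j+1})$. Thus $\rho_{j+1}(y)$ is the compensator of $\rho_j(y)$. Apply Lemma A.1 with $w=CL$ for all $j<J$ and all $y$ in a grid of mesh $n^{-2}$. Each $\rho_j$ is $Cn$-Lipschitz and $|\rho-\rho_1|\le CJ$. Summing over $j$ gives, w.h.p.,

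$$\sup_{|y|\le2n}\big|\sqrt{\rho(y)}-\sqrt{\rho_J(y)}\big|\le CJ\sqrt L.\tag{A.1}$$

We next compare $\rho_J$ with $p_J*\ell(y)=\int_0^np_J(y-B_s)\,ds$. Taking conditional expectations in (5.1) shows that $\xi_{t,J}-\phi\sum_{j\le t-J}\eta_j$ has bounded moments of all orders. As in (5.2), w.h.p. $|\xi_{t,J}-B_s|\le n^\iota$ for all $J\le t\le n$ and $s\in[t-J,t-J+1]$.

Put $A=J^{1/2}n^\iota$. By the Marcinkiewicz–Zygmund and Markov inequalities, $p_J$ has mass $O(n^{-6})$ outside $[-A,A]$. Being Lipschitz, it is $O(n^{-3})$ there. Using (i) in the last step,

$$|\rho_J(y)-p_J*\ell(y)|\le CJ+\frac{Cn^\iota}{J}\int_{y-2A}^{y+2A}\ell\ \le\ CJ+Cn^{-2\iota}\ell(y).\tag{A.2}$$

Minkowski's inequality and (i) also give

$$\big|\sqrt{p_J*\ell(y)}-\sqrt{\ell(y)}\big|^2\le CL\int(1+|u|)p_J(u)\,du\le CL\sqrt J.\tag{A.3}$$

Combining (A.1)–(A.3) with (i), we find that for $|x|\le n$ and every Borel set $U\subset[x-1,x+1]$,

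$$\Big|\Big(\int_U\rho\Big)^{1/2}-\sqrt{|U|\ell(x)}\Big|\le C\sqrt{|U|}\,\big\{n^{-\iota}\sqrt{\ell(x)}+n^{9\iota}\big\}.\tag{A.4}$$

The compensator of $N(U)$ is $\int_U\rho$. Lemma A.1 gives $|\sqrt{N(I)}-(\int_I\rho)^{1/2}|\le C\sqrt L$ for all intervals with endpoints in the grid. By monotonicity and $\rho\le Cn$, this extends to all intervals in $[-2n,2n]$. Since $\sqrt h\,n^{9\iota}\to0$, (ii) follows for $|x|\le n$. For larger $|x|$, both $N(I)$ and $\ell(x)$ vanish w.h.p.

(iii) Divide each interval $[i,i+1)$, $|i|\le n$, into $M=\lceil\sqrt L/h\rceil$ equal boxes. Apply Lemma A.1 with $w=M+3L$ to each of the $2^M$ unions $U$ of boxes in each such interval. W.h.p., all of them satisfy

$$\Big|\sqrt{N(U)}-\Big(\int_U\rho\Big)^{1/2}\Big|\le C\sqrt M.$$

If $x\in[i,i+1)$ and $\ell(x)=\mu L/h$, then $M=o(\ell(x))$. By (A.4), $N(U)-|U|\ell(x)=o(\ell(x))$ uniformly in $U$. Apply this to the union of the boxes with more than $\ell(x)/M$ observations, and to its complement. We obtain

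$$\sum_{\text{boxes }U}|N(U)-\ell(x)/M|=o(L/h).$$

Place $\lfloor1/(4h)\rfloor$ disjoint half-open intervals of length $4h$ in $[i,i+1)$. Each box meets at most two of them. For at least half of the intervals, the boxes meeting the interval thus have total discrepancy $o(L)$. Since also $\ell(x)/M=o(L)$, these intervals satisfy (iii). □

**Proof of Proposition 2.** By Ray (1963), $\ell$ is positive on the interior of the range of $\phi W$. So there is a continuous increasing map $Q$ from $[0,n]$ onto that range with $\int_{-\infty}^{Q(s)}\ell=s$. Define the local time in rank coordinates by

$$\mathcal R_n(s)=\tfrac12\phi\,\ell(Q(s)).$$

The law of $n^{-1/2}(Q(ns),\mathcal R_n(ns))_{0\le s\le1}$ does not depend on $n$.

For $n=\phi=1$ we use the identity of Assaf, Forman and Pitman (2015), also stated in Lupu, Pitman and Tang (2015, (1.1)–(1.2)). It says that

$$\mathcal V(s)=\mathcal R_1(s)+Q(s)^+-(Q(s)-W_1)^+,\qquad0\le s\le1,$$

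has the law of the Vervaat transform of $W$. If $t_0$ is the time of the minimum of $W$, that transform equals $W_{t_0+s}-W_{t_0}$ for $s\le1-t_0$, and $W_{t_0+s-1}+W_1-W_{t_0}$ afterwards.

Almost surely, $\mathcal V(s)=\mathcal R_1(s)$ and $\mathcal V(1-s)-\mathcal V(1)=\mathcal R_1(1-s)$ for all small $s$. For the Vervaat transform, the corresponding processes are $W_{t_0\pm s}-W_{t_0}$. Given $t_0$, these are independent Brownian meanders (Denisov, 1984). The law of a meander is absolutely continuous with respect to that of $R$ (Imhof, 1984). On $[0,\varepsilon]$, its density tends to one in $L^1$ as $\varepsilon\downarrow0$, by reverse martingale convergence and Blumenthal's zero-one law. After scaling, we have the following coupling.

> With probability tending to one as $\varepsilon\downarrow0$, uniformly in $n$, the processes $\mathcal R_n(s)$ and $\mathcal R_n(n-s)$, $0\le s\le\varepsilon n$, coincide with two independent copies of $R$.

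On the middle range $[\varepsilon n,(1-\varepsilon)n]$, the minimum of $\mathcal R_n/\sqrt n$ is a positive variable whose law does not depend on $n$. Also, increasing rearrangement is a contraction in the supremum norm. So (5.2) gives

$$|X_{(i)}-Q(s)|\le n^\iota,\qquad i-1\le s\le i.\tag{A.5}$$

(i) The set $\{0<\ell\le2r/\phi\}$ has measure $\frac\phi2\int_0^n1\{\mathcal R_n\le r\}\mathcal R_n^{-1}ds$. The Green function of three-dimensional Brownian motion gives

$$\mathsf E\int_0^\infty1\{R_s\le r\}R_s^{-1}ds=2r.$$

Take $r=\phi\ell_0$. W.h.p. the middle range contributes nothing, so the coupling proves the first assertion. The others follow from (A.5), the continuity and strict monotonicity of $Q(n\,\cdot)/\sqrt n$, and the fact that $\ell\ge\ell_0$ on $[Q(\varepsilon n),Q((1-\varepsilon)n)]$ w.h.p.

(ii) Put

$$M_n=k^{-1/2}\min_{[k,n-k]}\mathcal R_n,\qquad H_n=k^{q/4-1}\int_{k-1}^{n-k+1}\mathcal R_n(s)^{-q/2}ds.$$

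The middle range contributes $O_P\{(k/n)^{q/4-1}\}=o_P(1)$ to $H_n$, and w.h.p. does not affect $M_n$. The stated limit laws follow from the coupling and Brownian scaling. Here we use that $\inf_{s\ge1}R_s$ is distributed as the absolute value of a standard normal variable (Pitman, 1975).

In the same way, w.h.p. $\ell(Q(s))^{1/2}\ge k^{1/4}/L\ge n^{0.04}$ on $[k-1,n-k+1]$. By Proposition 1(i), $\ell(x)/\ell(Q(s))\to1$ uniformly over these $s$ and $|x-Q(s)|\le2n^\iota$. With (A.5), this proves the formulas for the three minima and for the sum over $I_k$.

Finally, $\ell=O_P(\sqrt k)$ on $I_k^+\setminus I_k$. By Proposition 1(ii), this set contains $O_P(\sqrt k+L/h)=o_P(k)$ observations. Each adds $O_P(k^{-q/4})$ to the sum, uniformly, so their total is negligible. □

**Proof of Proposition 3.** On $\{\ell\ge\ell_0/2\}$, both $\delta$ and $n^{1/p}/\sqrt m$ are $O(n^{-c})$. List the errors in the order of the $X_t$. They remain i.i.d. and independent of $\mathcal X$. By the KMT theorem, there are i.i.d. standard normal variables $z_t$, independent of $\mathcal X$, whose partial sums in this order differ from those of the $e_t$ by $o_P(n^{1/p})$ uniformly.

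As a function of $X_t$, the weight $b_t(x)$ has total variation $O(m^{-1/2})$. Summation by parts and (5.3) give

$$\sup_{x\in\mathcal A}\Big|T(x)-\sum_tb_t(x)z_t\Big|=o_P(L^{-1/2}).\tag{A.6}$$

Divide the line into boxes of length $h/L^2$. Split each nonempty box into equal pieces $U_t$, one for each observation in it. Given $\mathcal X$, construct a Gaussian white noise $\mathcal W$ with $\mathcal W(U_t)=|U_t|^{1/2}z_t$. Then

$$\sum_tb_t(x)z_t=\int F_x\,d\mathcal W,\qquad F_x=\sum_tb_t(x)|U_t|^{-1/2}1_{U_t}.$$

For $x\in\mathcal A$, Proposition 1(ii) shows that all boxes within $2h$ of $x$ are nonempty, with $|U_t|=\{1+O(n^{-c})\}/\ell(x)$. By (5.4),

$$\big\|F_x-(\lambda_2h)^{-1/2}K\{(\cdot-x)/h\}\big\|_2\le CL^{-2}.$$

Both functions are locally $C/h$-Lipschitz in $x$, as elements of $L^2$. Define $\mathcal Z(x/h)=(\lambda_2h)^{-1/2}\int K\{(y-x)/h\}\,d\mathcal W(y)$. Dudley's entropy bound gives

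$$\sup_{x\in\mathcal A}\Big|\sum_tb_t(x)z_t-\mathcal Z(x/h)\Big|=O_P(L^{-3/2}).\tag{A.7}$$

Given $\mathcal X$, the process $\mathcal Z$ is stationary and Gaussian. Its covariance has compact support and equals $1-\kappa_2s^2+o(s^2)$ near zero. For such a process, $\sup|\mathcal Z|$ over an interval of length $\bar h^{-1}\to\infty$ is at most $c_n(z)$ with probability tending to $G(z)$ (Bickel and Rosenblatt, 1973, Appendix A). Multiplying the length by $1-o(1)$ changes the critical value by $o(L^{-1/2})$. Proposition 2(i), (A.6) and (A.7) thus prove the assertion for $T$.

Now apply the KMT theorem also to $e_t^2-1$, which has a moment of order $p/2>2$. For both $e_t$ and $e_t^2-1$, w.h.p. every sum of $j$ consecutive terms in our order is at most $C\sqrt{jL}+n^{2/p}$ in absolute value. Summation by parts gives $|s-1|+\varpi=O(n^{-c})$ on $\{\ell\ge\ell_0/2\}$. By (5.5), $D=O(n^{-c})$ there, and both $\widetilde\sigma_n/\sigma$ and $\widehat\sigma_n/\sigma$ equal $1+O(n^{-c})$ on $\mathcal A$. The remaining assertions follow. □

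**Proof of Proposition 4.** The truncation below is of the kind used for self-normalized sums by Shao (1997). By Proposition 1(i), every $\mu$-edge cell lies in $\{0<\ell\le2\ell_0\}$. By Proposition 2(i), w.h.p. their number is at most

$$L\ell_0/h=n^{1/2+a-\gamma+o(1)}.\tag{A.8}$$

Condition on $\mathcal X$ and fix one cell. At most $C\bar m$ observations lie within $h$ of it.

(i) For large $\mu$, each family of weights satisfies

$$|f_t|+h|f_t'|\le C\bar m^{-1/2},\qquad \sum_tf_t^2\le1+\varepsilon.$$

Let $\bar e_t$ be $e_t1\{|e_t|\le\tau\}$ minus its mean, and put $Z(x)=\sum_tf_t(x)\bar e_t$. Since $\mathsf Ee_1^4<\infty$, centering changes the sum by at most

$$C\sqrt{\bar m}\,\tau^{-3}\le C\varepsilon^{-3}\mu^{-1}\sqrt L\le\varepsilon\sqrt L.$$

The summands of $Z$ are bounded by $C\varepsilon/\sqrt L$. For small $\varepsilon$, Bernstein's inequality gives

$$\mathsf P\{|Z(x)|>v_0-2\varepsilon\sqrt L\}\le2e^{-(1-C\varepsilon)v_0^2/2}\le2n^{-1/2-a+3\gamma/4}.\tag{A.9}$$

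The summands of $hZ'$ obey the same bound and have total variance at most $C$. Hence $\mathsf E\exp(\sqrt L\,h|Z'(x)|)\le2e^{CL}$. On a subinterval $U$ of length $h/L$, the Jensen and Markov inequalities give

$$\mathsf P\Big(\int_U|Z'|>1\Big)\le2e^{CL-L^{3/2}}.$$

Cover each cell by $\lceil L\rceil$ such subintervals, and apply (A.9) at one point of each. A union bound with (A.8) proves (i).

For the other parts, it suffices to bound the failure probability for one cell by $O(n^{-2})$.

(ii) Choose $A$ with $\mathsf E(e_1^2\wedge A)\ge1-\varepsilon/4$. The function $V_{n0}^{-1}\sum_tK_t(e_t^2\wedge A)$ is $CA/h$-Lipschitz on the cell. Apply Hoeffding's inequality at a number of points depending only on $\varepsilon$. The function is then at least $1-\varepsilon$ throughout the cell, except with probability $C_\varepsilon e^{-c_\varepsilon\bar m}$. This is $O(n^{-2})$ for large $\mu$.

(iii) The variable $\#\mathcal B$ is binomial with mean at most $C\bar m\tau^{-4}=C\varepsilon^{-4}L^2/\bar m$. Thus

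$$\mathsf P(\#\mathcal B\ge j)\le\Big(\frac{CL^2}{\varepsilon^4\,\bar m\,j}\Big)^j.$$

Take $j=\varepsilon L$ with $\mu$ large for the first claim, and $j=3/\varrho$ for the second.

(iv) Suppose $\mathsf Ee^{2\lambda|e_1|}<\infty$ with $\lambda>0$. For large $\mu$,

$$\mathsf E\exp\Big(\lambda\sum_{t\in\mathcal B}|e_t|\Big)\le\exp(C\bar me^{-\lambda\tau})\le e^L.$$

So the sum exceeds $3L/\lambda$ with probability at most $n^{-2}$. □

## References

Assaf, S., Forman, N. and Pitman, J. (2015). The quantile transform of simple walks and Brownian motion. *Electronic Journal of Probability* **20**. arXiv:1307.4967.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *The Annals of Statistics* **1**, 1071–1095.

Chan, N. and Wang, Q. (2014). Uniform convergence for nonparametric estimators with nonstationary data. *Econometric Theory* **30**, 1110–1133.

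Denisov, I. V. (1984). A random walk and a Wiener process near a maximum. *Theory of Probability and Its Applications* **28**, 821–824.

Duffy, J. A. (2016). A uniform law for convergence to the local times of linear fractional stable motions. *The Annals of Applied Probability* **26**, 45–72.

Duffy, J. A. (2017). Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. *Econometric Theory* **33**, 1387–1417.

Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. *Scandinavian Actuarial Journal* **1990**, 39–79.

Freedman, D. A. (1975). On tail probabilities for martingales. *The Annals of Probability* **3**, 100–118.

Giné, E., Koltchinskii, V. and Zinn, J. (2004). Weighted uniform consistency of kernel density estimators. *The Annals of Probability* **32**, 2570–2605.

Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. *Journal of Applied Probability* **21**, 500–510.

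Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **34**, 33–58.

Li, D., Liu, W., Wang, Q. and Wu, W. B. (2017). Simultaneous confidence bands in nonlinear regression models with nonstationarity. *Statistica Sinica* **27**, 1385–1400.

Lupu, T., Pitman, J. and Tang, W. (2015). The Vervaat transform of Brownian bridges and Brownian motion. *Electronic Journal of Probability* **20**, no. 51, 1–31.

Major, P. (1976). The approximation of partial sums of independent RV's. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **35**, 213–220.

Mikosch, T. and Yslas, J. (2020). Gumbel and Fréchet convergence of the maxima of independent random walks. *Advances in Applied Probability* **52**, 213–236.

Pitman, J. W. (1975). One-dimensional Brownian motion and the three-dimensional Bessel process. *Advances in Applied Probability* **7**, 511–526.

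Ray, D. (1963). Sojourn times of diffusion processes. *Illinois Journal of Mathematics* **7**, 615–630.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd edition. Springer, Berlin.

Shao, Q.-M. (1997). Self-normalized large deviations. *The Annals of Probability* **25**, 285–328.
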